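# A direct proof of the minimal set theorem for collapsible graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo and He showed that, in a multinomial, Gaussian or mixed graphical model on a finite undirected graph, every set of variables lies in a unique minimal set onto which the model is collapsible. We prove this from the definition of collapsibility by adjoining independent variables. No graphical criterion is needed, and one argument covers all three models. The same device identifies the minimal set as a convex hull, taken in the star graph for mixed models. We also prove that their algorithm finds this set, without using junction trees or orderings of prime blocks.

## 1. Introduction and preliminaries

When only a few variables of a large graphical model are of interest, one would like to work on a small subgraph that contains them. Collapsibility is the condition under which the marginal distributions belong to the model of that subgraph.

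Asmussen and Edwards [1] characterized collapsibility for contingency tables by a condition on the graph, and Frydenberg [6] did so for Gaussian and mixed models. Madigan and Mosurski [14] studied intersections of collapsible sets and found the minimal set for decomposable models. Wang, Guo and He [17, Theorems 2.4 and 5.3] established the minimal set for arbitrary undirected graphs. Their proof translates collapsibility into convexity, using the criteria of [1, 6] and results of Diestel [2], and then intersects convex sets. Mixed models require a second translation. The recent treatment by Heng, He, Sun and Guo [9] also starts from the criteria of [1], and quotes [17] for existence and uniqueness.

The purpose of this paper is to give a simpler proof of these results. Its main point is that existence and uniqueness need no translation into graph theory. A distribution on a subgraph extends to the whole graph if the missing variables are made independent. Collapsibility therefore passes to induced subgraphs, and the minimal set follows at once (Theorem 2.3). For the further assertion that this set is a convex hull, the same observation reduces the necessity of convexity to one example on a path. Nothing from [1, 2, 6, 17] is assumed. Independent extensions and distributions built along a path are familiar from completeness proofs for graph separation; see Geiger and Pearl [7]. We have not seen such extensions used to obtain the minimal set without a criterion.

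The longest proof in [17] concerns the algorithm, which prunes and slims the prime blocks of the graph. We replace its ordered decompositions and case analysis by one minimal counterexample. Other algorithms build the hull by absorbing paths or separators [4, 9, 10]. These already have short justifications, and we claim no improvement on them.

We now fix the terminology. Let $G=(V,E)$ be a finite simple undirected graph, and let $G(W)$ be the subgraph induced by $W\subseteq V$. The *boundary* $\partial W$ consists of the vertices outside $W$ that have a neighbor in $W$. A set is *complete* if its vertices are pairwise adjacent. The empty set counts as complete and as connected. For disjoint $I,J,S$, we say that $S$ *separates* $I$ from $J$ if every path from $I$ to $J$ meets $S$.

A path is *induced* if no edge joins two of its nonconsecutive vertices. A set is *convex* if it contains every induced path whose ends it contains. The *convex hull* of $A$ is the intersection of the convex sets containing $A$, and is itself convex. If $B$ is not convex, then by passing to a subpath we find an induced path of length at least two that meets $B$ exactly in its ends.

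Write $V=\Delta\cup\Gamma$. The variable $X_v$ has finitely many levels, at least two, if $v\in\Delta$, and is real valued if $v\in\Gamma$. A distribution is *conditional Gaussian* (CG) if $X_\Gamma$ is nonsingular Gaussian given $X_\Delta$. It is *Markov* for $G$ if $X_I\perp X_J\mid X_S$ whenever $S$ separates $I$ from $J$. The *graphical model* $\mathcal P_G$ is the set of CG distributions that are Markov for $G$. It is *multinomial* if $\Gamma=\emptyset$, *Gaussian* if $\Delta=\emptyset$, and *mixed* in general. The proofs are the same whether or not all cell probabilities are required to be positive.

Let $P_B$ denote the marginal of $P$ on $B$. As in [17], $\mathcal P_G$ is *collapsible onto* $B$ if $P_B\in\mathcal P_{G(B)}$ for every $P\in\mathcal P_G$.

## 2. The minimal set and convexity

Let $Q_D$ be the distribution under which the variables in $D$ are mutually independent, the discrete ones uniform and the continuous ones standard normal. In this section the model may be of any of the three types unless stated otherwise.

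**Lemma 2.1.** *Let $R$ be a distribution of $X_W$, where $W\subseteq V$. Then $R\in\mathcal P_{G(W)}$ if and only if $R\otimes Q_{V\setminus W}\in\mathcal P_G$.*

*Proof.* Clearly $R$ is CG if and only if the product is. Since the added variables are independent of each other and of $X_W$, the relation $X_I\perp X_J\mid X_S$ holds under the product exactly when $X_{I\cap W}\perp X_{J\cap W}\mid X_{S\cap W}$ holds under $R$. If $S$ separates $I$ from $J$ in $G$, then $S\cap W$ separates $I\cap W$ from $J\cap W$ in $G(W)$. Conversely, if $S$ separates $I$ from $J$ in $G(W)$, then $S\cup(V\setminus W)$ separates them in $G$. So the two Markov properties are equivalent. ∎

**Lemma 2.2.** *If $\mathcal P_G$ is collapsible onto $N$, then $\mathcal P_{G(W)}$ is collapsible onto $N\cap W$ for every $W\subseteq V$.*

*Proof.* Let $R\in\mathcal P_{G(W)}$. By Lemma 2.1, $R\otimes Q_{V\setminus W}\in\mathcal P_G$. Hence its marginal on $N$, which is $R_{N\cap W}\otimes Q_{N\setminus W}$, lies in $\mathcal P_{G(N)}$. Lemma 2.1, applied to $G(N)$, gives $R_{N\cap W}\in\mathcal P_{G(N\cap W)}$. ∎

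The main theorem follows.

**Theorem 2.3.** *Let $\mathcal P_G$ be a multinomial, Gaussian or mixed graphical model, and let $A\subseteq V$. There is a unique set $B$ with $A\subseteq B\subseteq V$ such that*

(i) *$\mathcal P_G$ is collapsible onto $B$;*

(ii) *$B\subseteq N$ whenever $A\subseteq N\subseteq V$ and $\mathcal P_G$ is collapsible onto $N$.*

*Proof.* Choose a smallest set $B\supseteq A$ satisfying (i); the set $V$ is a candidate. Let $N$ be as in (ii). Then $\mathcal P_G$ is collapsible onto $B$, and $\mathcal P_{G(B)}$ is collapsible onto $B\cap N$ by Lemma 2.2. Taking the two marginals in turn shows that $\mathcal P_G$ is collapsible onto $B\cap N$. By the choice of $B$, we have $B\cap N=B$, which is (ii). Two sets satisfying (i) and (ii) contain each other. ∎

We call $B$ the *minimal set* for $A$. To describe it in terms of the graph, we need a distribution on a path under which the two ends are dependent.

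Code the levels of each discrete variable by distinct real numbers placed symmetrically about zero. Let $L=[v_0,\dots,v_k]$, $k\ge1$, be an induced path with vertices of either type, and write $X_j$ for $X_{v_j}$. Let $R^L$ have density proportional to
$$f(x)=\exp\Big(\tfrac14\sum_{j=1}^k x_{j-1}x_j\Big)$$
with respect to $Q_L$. The following lemma uses the standard argument for Griffiths' first inequality; see [8].

**Lemma 2.4.** *We have $R^L\in\mathcal P_{G(L)}$, and $\operatorname{Cov}(X_0,X_k)>0$ under $R^L$.*

*Proof.* Since $\sum|x_{j-1}x_j|\le\sum x_j^2$, the exponential series for $f$ is dominated by $\exp(\frac14\sum x_j^2)$. This function is $Q_L$-integrable, even after multiplication by a polynomial. So $R^L$ is well defined, and we may integrate term by term. The distribution is CG because the exponent is quadratic. It is Markov because a density that factorizes over complete sets is Markov [11, Proposition 3.8].

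The symmetry $x\mapsto-x$ shows that all means are zero. Every monomial has nonnegative mean under $Q_L$. The expansion of $x_0x_kf(x)$ has nonnegative coefficients and includes a positive multiple of $x_0^2x_1^2\cdots x_k^2$. Hence $\mathrm E(X_0X_k)>0$ under $R^L$. ∎

**Proposition 2.5.** (i) *If $\mathcal P_G$ is collapsible onto $B$, then $B$ is convex.*

(ii) *If $B$ is convex, then every separation in $G(B)$ is a separation in $G$. Consequently $P_B$ is Markov for $G(B)$ for every $P\in\mathcal P_G$.*

*Proof.* (i) Otherwise some induced path $L$ of length at least two meets $B$ exactly in its ends. By Lemma 2.2, $\mathcal P_{G(L)}$ is collapsible onto these two nonadjacent vertices. They are then independent under $R^L$, contrary to Lemma 2.4.

(ii) Let $I,J,S\subseteq B$ be disjoint. If some path from $I$ to $J$ avoids $S$, then a shortest such path is induced, and so lies in $B$. ∎

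Marginals of multinomial or Gaussian distributions are of the same type. For these models, Proposition 2.5 thus says that the collapsible sets are exactly the convex sets. This gives the remaining assertion of [17, Theorem 2.4].

**Corollary 2.6.** *In a multinomial or Gaussian graphical model, the minimal set for $A$ is the convex hull of $A$.*

## 3. Finding the minimal set by graph decomposition

A set $U\subseteq V$ is *prime* if $G(U\setminus S)$ is connected for every complete $S\subseteq U$. In particular, complete sets are prime. The maximal prime sets are the *prime blocks*. Leimer's algorithm [13] lists them in time $O(nm)$ for a connected graph with $n$ vertices and $m$ edges.

Given $A\subseteq V$ and a family $\mathcal U$ of prime blocks, put
$$T_U=U\cap\Big(A\cup\bigcup_{U'\in\mathcal U\setminus\{U\}}U'\Big)\qquad(U\in\mathcal U).$$
The algorithm of [17] can be written as follows.

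**Algorithm** (input $G$ and $A$).

1. Let $\mathcal U$ be the family of all prime blocks of $G$.
2. *Pruning.* While there are distinct $U,U'\in\mathcal U$ with $T_U\subseteq U'$, delete $U$ from $\mathcal U$ and update the sets $T_U$.
3. *Slimming.* For each $U\in\mathcal U$, put $B_U=T_U$ if $T_U$ is complete, and $B_U=U$ otherwise.
4. Output $B=\bigcup_{U\in\mathcal U}B_U$.

In the notation of [17], $T_U=K_U\cup A_U$. The pruning test is their condition (C0), and $T_U$ is complete exactly when their (C1) or (C3) holds. Pruning is a form of selective hypergraph reduction [16]. Closely related descriptions of the hull are given by Duchet [5] and Malvestuto [15].

**Theorem 3.1.** *For every finite graph $G$, every $A\subseteq V$ and every order of pruning, the output is the convex hull of $A$.*

The proof is in Section 5. By Corollary 2.6, the output is the minimal set in the multinomial and Gaussian cases.

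For example, let $G$ consist of the cycles $abcda$ and $defgd$ and the edge $fh$, and let $A=\{b,e\}$. Pruning removes the block $\{f,h\}$. The two cycles then have $T_U=\{b,d\}$ and $T_U=\{d,e\}$. Only the second of these sets is complete, so $B=\{a,b,c,d,e\}$.

## 4. Mixed graphical models

A marginal of a CG distribution need not be CG. The star graph [12, 17] accounts for this. It is the graph $G^\star$ obtained from $G$ by adding a vertex $\star$ adjacent to the vertices of $\Delta$. Write $B^\star=B\cup\{\star\}$.

**Theorem 4.1.** *A mixed graphical model $\mathcal P_G$ is collapsible onto $B$ if and only if $B^\star$ is convex in $G^\star$.*

*Proof.* Suppose that $B^\star$ is convex, and let $P\in\mathcal P_G$. Then $B$ is convex in $G$, so $P_B$ is Markov for $G(B)$ by Proposition 2.5(ii). The set $B\cap\Delta$ separates $B\cap\Gamma$ from $\star$ in $G^\star(B^\star)$, and hence in $G^\star$ by the same proposition. It therefore separates $B\cap\Gamma$ from $\Delta\setminus B$ in $G$. So the law of $X_{B\cap\Gamma}$ given $X_{B\cap\Delta}$ equals its law given $X_\Delta$, which is Gaussian. Thus $P_B$ is CG.

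Conversely, suppose that $\mathcal P_G$ is collapsible onto $B$ but $B^\star$ is not convex. Take an induced path of length at least two in $G^\star$ that meets $B^\star$ exactly in its ends. By Proposition 2.5(i), one end is $\star$, so the path is $[v_0,\dots,v_k,\star]$ with $k\ge1$. Here $v_k$ is discrete, and $v_0,\dots,v_{k-1}$ are continuous because the path is induced. By Lemma 2.2 applied to $L=[v_0,\dots,v_k]$, the variable $X_0$ is normal under $R^L$.

Given $X_k$, the vector $(X_0,\dots,X_{k-1})$ is Gaussian under $R^L$, with fixed covariance and mean proportional to $X_k$. Hence $X_0=aX_k+Z$ with $Z$ normal and independent of $X_k$, and $a\ne0$ by Lemma 2.4. The characteristic function of $aX_k$ is then a quotient of two normal characteristic functions. So $aX_k$ is normal or constant. This is impossible, since it is nonconstant and takes finitely many values. ∎

Together with Theorem 3.1, this gives the remaining assertion of [17, Theorem 5.3] and the algorithm for mixed models.

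**Corollary 4.2.** *If $B$ is the minimal set for $A$ in a mixed graphical model, then $B^\star$ is the convex hull of $A^\star$ in $G^\star$. It is the output of the algorithm on input $G^\star$ and $A^\star$.*

## 5. Validity of the algorithm

We begin with three standard facts; compare [2, 5, 13].

**Lemma 5.1.** (i) *If $\partial D$ is complete, every induced path with both ends outside $D$ avoids $D$.*

(ii) *If $H$ is convex and $C$ is a component of $G(V\setminus H)$, then $\partial C$ is complete.*

(iii) *Distinct prime blocks $U,U'$ have a complete intersection.*

*Proof.* (i) Otherwise the vertices just before the first visit to $D$ and just after the last are nonconsecutive and adjacent.

(ii) If $x,y\in\partial C\subseteq H$ were nonadjacent, a shortest path joining them in $G(C\cup\{x,y\})$ would be induced and would leave $H$.

(iii) Otherwise, for every complete $S$, the connected sets $U\setminus S$ and $U'\setminus S$ share a vertex. Then $U\cup U'$ is prime, contrary to maximality. ∎

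The next lemma is in the spirit of Dirac's theorem on simplicial vertices [3].

**Lemma 5.2.** *Let $C$ be inclusion-minimal among the nonempty subsets of $V\setminus A$ with complete boundary. Then $N=C\cup\partial C$ is prime and contains every prime set that meets $C$.*

*Proof.* If a prime set $U$ meets $C$, then $U\setminus\partial C$ is connected and meets $C$. It therefore lies in $C$, and $U\subseteq N$.

Suppose that $G(N\setminus S)$ is disconnected for some complete $S\subseteq N$. The complete set $\partial C$ meets at most one component, so some component $D$ lies in $C$. All neighbors of $D$ lie in $N$, so $\partial D\subseteq S$. Minimality gives $D=C$. Then $\partial C\subseteq S$, and $N\setminus S=D$ is connected, a contradiction. ∎

*Proof of Theorem 3.1.* Let $W$ be the union of the current family $\mathcal U$, and put $D_U=U\setminus T_U$. The vertices of $D_U$ lie neither in $A$ nor in another member of $\mathcal U$. The following property holds at the start, when $W=V$:

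$(*)$ *$W$ is a convex set containing $A$, and every prime subset of $W$ lies in a member of $\mathcal U$.*

Under $(*)$, every edge of $G(W)$ lies in a member of $\mathcal U$, so the boundary of $D_U$ in $G(W)$ is contained in $T_U$. Lemma 5.1(i), applied in $G(W)$, then gives:

$(**)$ *Removing from $W$ any collection of sets $D_U$ with $T_U$ complete leaves a convex set containing $A$.*

**Step 1: Pruning preserves $(*)$.** If $T_U\subseteq U'$ with $U'\ne U$, then $T_U$ is complete by Lemma 5.1(iii). Deleting $U$ replaces $W$ by $W\setminus D_U$, which is convex and contains $A$ by $(**)$. A prime subset of $W\setminus D_U$ that lay in $U$ lies in $T_U$, and hence in $U'$.

**Step 2: The output contains the hull.** Slimming removes from $W$ exactly the sets $D_U$ with $T_U$ complete. By $(**)$, $B$ is convex and contains the hull $H$ of $A$.

**Step 3: The output equals the hull.** Suppose that $B\ne H$, and work in the graph $G(B)$, where $H$ is convex. By Lemma 5.1(ii), some nonempty subset of $B\setminus A$ has complete boundary. Choose a minimal such set $C$. By Lemma 5.2, $N=C\cup\partial C$ is prime, so by $(*)$ it lies in some $U\in\mathcal U$.

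Each $B_{U'}$ is a prime subset of $B$, being complete or a prime block. If it meets $C$, then Lemma 5.2 gives
$$T_{U'}\subseteq B_{U'}\subseteq N\subseteq U.$$
This forces $U'=U$, because pruning has stopped. Since $\emptyset\ne C\subseteq B$, it follows that $B_U$ meets $C$, that no other $B_{U'}$ does, and that $T_U\subseteq N$.

Every vertex of $T_U$ lies in $A$ or in $T_{U'}\subseteq B_{U'}$ for some $U'\ne U$, and so lies outside $C$. Thus $T_U\subseteq\partial C$, and $T_U$ is complete. But then $B_U=T_U$ misses $C$, a contradiction. ∎
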